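# Unary Unambiguous Automata Are Properly and Very Efficiently Identifiable on Informant If and Only If P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fontani showed that a separation condition $(*')$ is necessary for very efficient identification on informant, and that it suffices for all uniform classes exactly when $\mathcal P=\mathcal{NP}$. We show that one natural class already carries the whole obstruction: the nonempty unary regular languages, with unambiguous finite automata as indexes and as guesses. This class satisfies $(*')$ with a linear bound. It is very efficiently identifiable on informant if and only if $\mathcal P=\mathcal{NP}$, and with probability if and only if $\mathcal{NP}=\mathcal{RP}$. For an $n$-state target, a p-time learner on informant can converge in $n^{O(\log n)}$ guesses. For some $\theta>0$, none converges in $n^{O((\log n)^\theta)}$ guesses unless $\mathcal{NP}$ has quasi-polynomial time algorithms. The lower bounds follow from a theorem on automata: even given a cyclic unary deterministic automaton, it is $\mathcal{NP}$-hard to approximate the least size of an equivalent unambiguous automaton within any polynomial of the optimum.

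**Key Words:** Learning Theory, Unambiguous Automata, Hardness of Approximation

**Category:** I.2.6, F.1.1, F.1.3

## 1 Introduction

This paper deals with the number of examples that a polynomial-time (p-time) learner needs to identify a unary regular language. We use the model of [Fontani 00, Fontani 01]. A class comes with an indexing, and the learner is *proper*: its guesses belong to that indexing. Identification is *very efficient* if the guesses become stable and correct after a number of examples polynomial in the length $\ell$ of the least index of the target.

On informant, this requires that different languages with short indexes differ early. Fontani calls this requirement $(*')$ and proves that it is always sufficient if and only if $\mathcal P=\mathcal{NP}$. For learners with a coin, the corresponding equality is $\mathcal{NP}=\mathcal{RP}$. The hard class in [Fontani 01] is made for the purpose: a language spells out a formula, and its index contains a truth assignment.

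One may therefore hope that $(*')$ is sufficient for standard representations whose equivalence problem is easy. Unambiguous automata over one letter are a natural test. Linear algebra gives $(*')$, decides equivalence in polynomial time, and even determines the whole language from $2n$ bits of the informant when the automaton has $n$ states. We prove the following about proper p-time learners for this class.

(1) Very efficient identification on informant is equivalent to $\mathcal P=\mathcal{NP}$, and with probability to $\mathcal{NP}=\mathcal{RP}$. Very efficient measure identification, for one explicit polynomially bounded class of distributions, implies $\mathcal{NP}=\mathcal{RP}$.

(2) On informant, $2^{O(\log^2\ell)}$ guesses suffice.

(3) For some $\theta>0$, $2^{O(\log^{1+\theta}\ell)}$ guesses do not suffice on informant, unless $\mathcal{NP}$ has quasi-polynomial time algorithms.

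The main step is Theorem 1. For every constant $c$, given a cyclic unary deterministic automaton and a number $n$, it is $\mathcal{NP}$-hard to tell whether an equivalent unambiguous automaton needs at most $n$ states or more than $n^c$.

The closest earlier results are the following. Over general alphabets, converting a deterministic automaton to a smallest unambiguous one is $\mathcal{NP}$-hard [Jiang and Ravikumar 93]. For cyclic unary inputs, finding a smallest nondeterministic automaton is hard under quasi-polynomial reductions [Jiang, McDowell and Ravikumar 91], but its size can be approximated within a logarithmic factor [Gramlich 03]. Thus unambiguity changes the problem sharply. Inapproximability within every polynomial was proved in [Pitt and Warmuth 93] for deterministic automata consistent with a finite sample; see [Dumitru, Yoshinaka and Shinohara 26] for hardness on prefix-complete binary samples. In those problems most words are unlabelled. In ours there is one letter and the language is given completely.

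Section 3 presents the class. Section 4 proves Theorem 1 by way of subcube partitions. Section 5 gives the two bounds on informant, and Section 6 treats the two random environments.

## 2 Preliminaries

We write $\omega$ for the natural numbers, $|i|$ for the binary length of $i$, and $\log x$ for $\log_2\max(2,x)$. Residue classes are subsets of $\omega$. We denote by $\mathcal{QP}$ the class of problems decidable in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$, and by $\mathcal{RQP}$ its randomized version with one-sided error.

### 2.1 Identification paradigms

The definitions are those of [Fontani 01]. A class $\{W_i:i\in\omega\}$ of subsets of $\omega$ is *uniform* if "$x\in W_i$" is decidable in time polynomial in $|i|+|x|$. Let $m(i)$ be the least $j$ with $W_j=W_i$.

A learner is a p-time function of the finite data received. It *converges in $t$ guesses* if, from the $t$-th example on, it always outputs the same index of the target. The three very efficient paradigms require, for some polynomial $p$ and every target $W_i$:

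- $EX^{v\text{-}eff}_{inf}$: convergence in $p(|m(i)|)$ guesses on the *informant*, which tells in order whether $0,1,2,\dots$ belong to $W_i$.
- $EX^{v\text{-}eff}_{prob}$: for every $\varepsilon>0$, convergence in $p(|m(i)|,1/\varepsilon)$ guesses with probability $>1-\varepsilon$, when each bit of the informant comes with a fair coin toss.
- $EX^{v\text{-}eff}_{meas}(\mathcal D)$: the same bound, when the learner receives $\varepsilon$ and independent samples from any distribution in $\mathcal D$ with support $W_i$.

The class $\mathcal D$ is *polynomially bounded* if, for one polynomial $\overline p$, each of its distributions gives every point $x$ of its support probability at least $1/\overline p(x)$. Fontani's condition is

$$(\exists\text{ polynomial }p)(\forall i)(\forall j<m(i))(\exists x\le p(|m(i)|))\ (x\in W_i\,\triangle\,W_j).\tag{$*'$}$$

We use two results of [Fontani 01, Theorems 3 and 9]. A uniform class satisfying $(*')$ is in $EX^{v\text{-}eff}_{inf}$ if $\mathcal P=\mathcal{NP}$, and in $EX^{v\text{-}eff}_{prob}$ if $\mathcal{NP}=\mathcal{RP}$.

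### 2.2 Subcube partitions

Consider a finite product of finite alphabets, each with at least two symbols. A *subcube* $T$ is obtained by fixing some coordinates. We say that $T$ *reads* them, and their number $|T|$ is its *width*. Two subcubes are disjoint exactly when they fix a common coordinate to different values.

By a *partition* $\Pi$ we mean a partition of the whole product into subcubes, and $\Pi(z)$ is the member containing $z$. For a total $0$–$1$ function $f$, let $uc(f)$ be the least $k$ such that $f^{-1}(1)$ is a disjoint union of subcubes of width at most $k$.

**Fact 1** *Let $\Pi$ be a partition, $z_1,\dots,z_M$ points, $c_1,\dots,c_M$ distinct coordinates, and $F\subseteq\{1,\dots,M\}$. Suppose that for all $i\in F$ and $j\ne i$:*

- *$z_j\notin\Pi(z_i)$;*
- *$z_i$ and $z_j$ agree on all coordinates read by $\Pi(z_i)$ other than $c_i,c_j$.*

*Then there are at least $card(F)(M-1)/2$ ordered pairs $(i,j)$, $i\neq j$, such that $\Pi(z_i)$ reads $c_j$.*

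**Proof** For $i\in F$ and $j\ne i$, the subcubes $\Pi(z_i)$ and $\Pi(z_j)$ are disjoint. So both read $c_i$ or both read $c_j$, and one of $(j,i)$, $(i,j)$ is counted. At least $card(F)(M-1)/2$ unordered pairs meet $F$. q.e.d.

### 2.3 Set splitting

An *instance* $I$ is a nonempty list of triples, each made of three distinct elements of a set $V$. We write $\|I\|$ for its size. It is *splittable* if some $2$-colouring of $V$ leaves no triple monochromatic. It is *far* if every $2$-colouring leaves at least a fraction $\eta$ of the triples monochromatic.

We fix a constant $\eta\in(0,1]$ for which distinguishing splittable from far instances is $\mathcal{NP}$-hard under p-time many-one reductions. The existence of such a constant is a consequence of the PCP theorem; see [Guruswami 04].

## 3 Unary unambiguous automata: basic concepts

**Definition 1** A *unary automaton* is a finite directed graph with sets of initial and final states. It accepts $x\in\omega$ if some walk with $x$ edges leads from an initial to a final state. It is *unambiguous* (a *UFA*) if each $x$ has at most one such walk. We write $st(L)$ for the least number of states of a UFA for $L$. A *cyclic automaton* is a single cycle with one initial state. It is deterministic, hence a UFA.

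**Definition 2** Code an $n$-state automaton by a leading $1$, its adjacency matrix, and the characteristic vectors of its initial and final sets. The code has length $(n+1)^2$. If $i$ codes a UFA with nonempty language, let $U_i$ be that language. Otherwise let $U_i=\omega$. Put $\mathcal U=\{U_i:i\in\omega\}$.

The next two facts are essentially known; see [Stearns and Hunt 85] and [Jiang, McDowell and Ravikumar 91]. We prove them in the form needed.

**Fact 2** *Let $L$ and $L'$ have UFAs with $n$ and $n'$ states.*

*(i) If $L$ and $L'$ agree below $n+n'$, then $L=L'$.*

*(ii) If membership in $L$ is constant on $a,a+q,\dots,a+nq$, then it is constant on $a+q\omega$.*

**Proof** By unambiguity, the indicator of $L$ has the form $v^{T}A^xw$ for an $n\times n$ matrix $A$. By Cayley–Hamilton, the difference of the two indicators satisfies a monic linear recurrence of order $n+n'$. This gives (i). Similarly, $j\mapsto v^TA^a(A^q)^jw$ minus a constant satisfies one of order $n+1$, which gives (ii). q.e.d.

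**Fact 3** *(i) If $st(L)\le n$, then $L$ agrees from $3n$ on with a union of pairwise disjoint residue classes of moduli at most $n$.*

*(ii) If $L$ agrees from $e$ on with a finite union of pairwise disjoint residue classes, then one can construct a UFA for $L$ whose size is $e$ plus the sum of the distinct moduli.*

**Proof** (i) Write an accepting walk that repeats a state as $uc^jv$. Here $uc$ is the shortest prefix repeating a state, $c$ is the closed walk between the two visits, and $j\ge1$ is maximal. Using $|\cdot|$ for the number of edges, we have $|u|+|c|\le n$, and $v$ does not begin with $c$.

Suppose $|v|\ge2n$. Then $v=v_1c'v_2$ with $|v_1|\ge n$ and $c'$ a nonempty closed walk. The accepting walks $uc^{|c'|}v_1v_2$ and $uv_1(c')^{|c|}v_2$ have equal length, so they coincide. Hence $v_1$ begins with $c$, a contradiction.

For each triple $(u,c,v)$ that occurs, all the walks $uc^jv$ with $j\geq1$ are accepting and give that same triple. So the progressions $\{|u|+|v|+j|c|:j\ge1\}$ are pairwise disjoint subsets of $L$. They start below $3n$ and cover $L$ from $n$ on. Their residue classes are disjoint too, since two classes that meet do so infinitely often.

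(ii) Use one cycle for each modulus, with the required residues as final states. If $e=0$, state $0$ of every cycle is initial. Otherwise a path of $e$ states handles $x<e$, and its last state leads to state $e\bmod d$ of the cycle of each length $d$. Disjointness gives unambiguity. q.e.d.

**Proposition 1** *$\mathcal U$ is uniform and satisfies $(*')$ with $p(\ell)=2\ell$.*

**Proof** Unambiguity is tested by reachability in the product of an automaton with itself. Emptiness is also a reachability question. Membership is decided by repeated squaring of the Boolean adjacency matrix. If $j<m(i)$, then $U_j\neq U_i$ and both have UFAs with at most $|m(i)|$ states, so Fact 2(i) applies. q.e.d.

**Remark 1** We have $|m(i)|\le(st(U_i)+1)^2$. Conversely, any index $i$ can be turned in polynomial time into a UFA for $U_i$ with at most $\max(1,|i|)$ states. By Fact 2(i), equivalence of UFAs is decidable in polynomial time.

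## 4 Approximating the number of states

**Theorem 1** *Consider inputs consisting of a cyclic automaton for a nonempty language $L$ and a number $n\geq2$ written in unary.*

*(i) For every constant $c\geq1$, distinguishing $st(L)\le n$ from $st(L)>n^c$ is $\mathcal{NP}$-hard.*

*(ii) For some $\theta_0>0$, distinguishing $st(L)\le n$ from $st(L)>n^{(\log n)^{\theta_0}}$ is $\mathcal{NP}$-hard under quasi-polynomial time many-one reductions.*

The proof takes the rest of this section. We first encode a symbol so that it can be read unambiguously at cost $3$ if $I$ is splittable, but costs at least some $\kappa>3$ on average if $I$ is far. Iteration widens this gap. We then pass to a total function, and finally to a periodic language.

Several ideas come from query complexity. Iterating a small partition that is not a decision tree goes back to [Savický 02]. Our notion of strength is an analogue, for partitions, of the sabotage complexity of [Ben-David and Kothari 18]. Section 4.3 uses the cheat sheets of [Aaronson, Ben-David and Kothari 16], and its upper bound follows their analysis in [Kothari 15]. The use of residues as coordinates goes back to [Stockmeyer and Meyer 73].

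### 4.1 Encodings

**Definition 3** An *encoding* of an alphabet $\Gamma$, of length $b$ over $\Gamma'\supseteq\Gamma$, has a finite probability space of *seeds*. Each seed $\sigma$ specifies a nonempty set of *live* coordinates and a symbol for every other coordinate. The *codeword* $E_\sigma(a)\in(\Gamma')^b$ of $a\in\Gamma$ is obtained by writing $a$ in all live coordinates.

(i) The encoding is *$k$-readable* if there is a family of pairwise disjoint subcubes of width at most $k$, labelled by symbols of $\Gamma$, such that every codeword of each $a$ lies in a member labelled $a$.

(ii) It *has strength $\lambda$* if, for every $a\in\Gamma$ and every partition $\Pi$ of $(\Gamma')^b$,

$$\mathbb E_\sigma|\Pi(E_\sigma(a))|\ \ge\ \lambda\Pr_\sigma[\Pi(E_\sigma(a))\text{ reads a live coordinate}].$$

To *compose* an outer encoding of $\Gamma$ with an inner encoding of $\Gamma'$, replace each symbol of the outer codeword by its inner codeword, using independent seeds. The result is an encoding of $\Gamma$. Its live coordinates are the inner live coordinates in the blocks that replace outer live coordinates.

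**Fact 4** *(i) Encode the symbols of a fixed word independently by an encoding of strength $\lambda$, obtaining a sequence $Z$ of blocks. For every partition $\Pi$,*

$$\mathbb E|\Pi(Z)|\ge\lambda\,\mathbb E[\text{number of blocks in which }\Pi(Z)\text{ reads a live coordinate}].$$

*(ii) Composing encodings of strengths $\lambda_1,\lambda_2$ gives strength $\lambda_1\lambda_2$.*

*(iii) Composing a $k_1$-readable and a $k_2$-readable encoding gives a $k_1k_2$-readable encoding.*

**Proof** (i) Fix all blocks but one. Then $\Pi$ induces a partition on the remaining block, to which the definition of strength applies. Average over the other blocks, and sum over the choice of the free block.

(ii) Fix the inner seeds $\tau$. They define a map from outer words $z$ to block sequences $Z$. The nonempty preimages of members of $\Pi$ form a partition $\Pi_\tau$ into subcubes. Moreover, $\Pi_\tau(z)$ reads coordinate $j$ exactly when $\Pi(Z)$ reads an inner live coordinate of block $j$. By (i),

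$$\mathbb E_\tau|\Pi(Z)|\ge\lambda_2\,\mathbb E_\tau|\Pi_\tau(z)|$$

for each $z$. Now let $z$ be the random outer codeword of $a$, and apply the outer strength to each $\Pi_\tau$. The result follows because $\Pi_\tau(z)$ reads an outer live coordinate exactly when $\Pi(Z)$ reads a live coordinate of the composition.

(iii) In each outer subcube, replace every condition $z_j=a'$ by an inner subcube labelled $a'$ on block $j$. Do so in all possible ways, keeping the outer label. Any two of the resulting subcubes use different inner subcubes on some common block, so they are disjoint. They cover the codewords with the correct labels. q.e.d.

### 4.2 Two encodings

Put $\gamma=\eta/10$, fix an integer $M>1+144/\gamma$, and let

$$b=3+3M,\qquad \kappa=\frac{3+\gamma}{1+48/(M-1)}.$$

These are absolute constants, and $3<\kappa<4$.

**Definition 4** Let $I$ be an instance on $V$, and take a new element $e'$ for each $e\in V$. Each triple of $I$ has ten *tests*: the triple itself and, for each of its elements $e$,

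$$(e',e,e),\qquad(e,e',e),\qquad(e,e,e').$$

Positions in a test $x=(x_0,x_1,x_2)$ are taken modulo $3$. Position $i$ is *open* if $x_i\ne x_{i+1}$.

The *triangle encoding* of $\Gamma$ has $b$ coordinates: three *keys* and three arrays indexed by $\mathbb Z_M$. A seed consists of a uniform test $x$ of a uniform triple of $I$, and six independent uniform *shares* $y_i,\overline y_i\in\mathbb Z_M$.

- Key $i$ holds $(x_i,y_i,\overline y_i)$.
- For each open $i$, cell $y_i+\overline y_{i+1}$ of array $i$ is live.
- All other cells hold a blank symbol not in $\Gamma$.

**Fact 5** *If $I$ is splittable, the triangle encoding is $3$-readable.*

**Proof** Extend a splitting colouring $\alpha:V\to\{0,1\}$ by $\alpha(e')=1-\alpha(e)$, and colour a key by its first component. Take all subcubes of the following form: key $i$ is fixed to a value of colour $1$, key $i+1$ is fixed to a value of colour $0$, and the cell of array $i$ that they locate is fixed to some $a\in\Gamma$. Label this subcube $a$.

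Subcubes for $i$ and $i+1$ conflict on key $i+1$. Distinct subcubes for the same $i$ conflict on a key or on their common cell. Finally, no test is monochromatic. So every test has an $i$ with $\alpha(x_i)=1$ and $\alpha(x_{i+1})=0$, and this $i$ is open. q.e.d.

**Fact 6** *If $I$ is far, the triangle encoding has strength $\kappa$.*

**Proof** Fix $a$ and $\Pi$. If $\Pi$ has one member there is nothing to prove, so assume that all widths are positive. Put $T=\Pi(E_\sigma(a))$ and $W=\mathbb E|T|$. Let $\rho$ be the probability that $T$ reads a live cell. Let $A$ be the event that, for some open $i$, $T$ reads the live cell of array $i$ and both keys $i,i+1$.

*Step 1.* Fix $i$ and $j\in\{i,i+1\}$. One share in key $j$ helps to locate the live cell of array $i$. Fix all of the seed except this share, with $i$ open. We get $M$ codewords $z_t$, whose live cells $c_t$ in array $i$ are distinct. Two of them, $z_t$ and $z_{t'}$, differ exactly in key $j$ and in $c_t,c_{t'}$.

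Apply Fact 1 to the set $F$ of those $t$ for which $\Pi(z_t)$ reads $c_t$ but not key $j$. It gives

$$\sum_t|\Pi(z_t)|\ge card(F)(M-1)/2.$$

Averaging, the probability that $i$ is open and $T$ reads the live cell of array $i$ but not key $j$ is at most $2W/(M-1)$. There are six pairs $(i,j)$, so

$$\rho\le\Pr[A]+\frac{12W}{M-1}.\tag{1}$$

*Step 2.* Fix the six shares, so that $T$ depends on the test alone. Call a test *$i$-tight* if $i$ is open and $T$ reads exactly keys $i,i+1$ and the live cell of array $i$. Call it *tight* if it is $i$-tight for some $i$. Set $\alpha_i(e)=1$ if some $i$-tight test has $e$ in position $i$, and $\alpha_i(e)=0$ otherwise. We claim that

$$x\text{ is }i\text{-tight}\ \Rightarrow\ \alpha_i(x_i)=1\text{ and }\alpha_{i+1}(x_{i+1})=0.\tag{2}$$

The first equality holds by definition. If the second failed, some $(i+1)$-tight test would agree with $x$ in position $i+1$. The subcubes of the two tests are distinct. The only coordinate read by both is key $i+1$, where they agree. So they would intersect, which is impossible.

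Consider a triple of $I$ whose ten tests are all tight, and let $e$ be one of its elements. The test with $e'$ in position $i+1$ has open positions $i$ and $i+1$ only. By (2), either $\alpha_i(e)=1$ or $\alpha_{i+2}(e)=0$. Thus $\alpha_{i+2}(e)\le\alpha_i(e)$ for every $i$, and $\alpha_0(e)=\alpha_1(e)=\alpha_2(e)$. Applying (2) to the triple itself shows that it is not monochromatic under $\alpha_0$.

Since $I$ is far, at least a fraction $\eta$ of its triples have a test that is not tight. So, whatever the shares, the random test fails to be tight with probability at least $\gamma$.

*Step 3.* The quantity $|T|-3\cdot\mathbf 1_A$ is $0$ for a tight test and at least $1$ otherwise. Hence

$$W\ge3\Pr[A]+\gamma\ge(3+\gamma)\Pr[A].$$

Together with (1) and $3+\gamma\le4$, this gives $(3+\gamma)\rho\le W(1+48/(M-1))$. q.e.d.

The second encoding is cheap to verify but expensive to read unambiguously.

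**Definition 5** Let $N\ge2$. The *matrix encoding* of $\Gamma$ has $N\times N$ coordinates and two new symbols, $\bot$ and a blank. A seed consists of independent uniform $j,q_1,\dots,q_N\in\{1,\dots,N\}$. Entry $(j,q_j)$ is live, the entries $(i,q_i)$ with $i\ne j$ hold $\bot$, and all others are blank.

For an arbitrary matrix $X$, let $\beta(X)$ be the first symbol of $\Gamma$ in the first row without $\bot$. If there is no such row or symbol, let $\beta(X)$ be a fixed element of $\Gamma$.

Clearly $\beta$ maps every codeword of $a$ to $a$. The value of $\beta$ at any matrix is forced by at most $2N$ entries: the first row without $\bot$, if there is one, and one $\bot$ from each row that contains one.

**Fact 7** *The matrix encoding has strength $N^2/16$.*

**Proof** Fix $a$ and $\Pi$, and define $T,W,\rho$ as above. Let $\nu$ be the expected number of symbols $\bot$ read by $T$.

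First fix $q_1,\dots,q_N$ and vary $j$. Apply Fact 1 with $c_j=(j,q_j)$, letting $F$ consist of those $j$ for which the live entry is read. Every pair counted is a reading of $\bot$. Averaging gives $\nu\ge\rho(N-1)/2$.

Next fix $j$, a row $i\ne j$, and all the $q$'s except $q_i$. Apply Fact 1 with the entries of row $i$ as coordinates, letting $F$ consist of those $q_i$ for which the $\bot$ of row $i$ is read. The expected number of entries read in row $i$ is then at least $(N-1)/2$ times the probability that its $\bot$ is read. Summing over the rows and averaging gives $W\ge\nu(N-1)/2$.

Therefore $W\ge\rho(N-1)^2/4\ge\rho N^2/16$. q.e.d.

### 4.3 A total function

Fix $h\ge1$ and put $N=b^h$, $R=N^4$. Let $E^h$ be the encoding of $\mathbb Z_R$ obtained by composing $h$ triangle encodings, each for the alphabet produced by the previous one. It has length $N$; call its alphabet $\Gamma_h$. A word is a codeword of at most one symbol, and it can be recognized and decoded level by level.

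Let $\Delta$ be the alphabet of the $N\times N$ matrix encoding of $\Gamma_h$. Then $card(\Delta)=O(N^4+h\|I\|)$.

**Definition 6** A *data string* $\xi$ consists of $N$ groups of $N$ matrices over $\Delta$, so it has $N^4$ coordinates. Applying $\beta$ to each matrix gives words $w_1,\dots,w_N\in\Gamma_h^N$. If every $w_t$ is an $E^h$-codeword of some $a_t$, the *address* of $\xi$ is $a_1+\dots+a_N\in\mathbb Z_R$. Otherwise $\xi$ has no address.

A set $C$ of data coordinates *proves $a$ at $\xi$* if $card(C)\le2N^3$ and every data string agreeing with $\xi$ on $C$ has address $a$.

An argument of $f=f_{I,h}$ is a data string together with $R$ further coordinates $C_a$ ($a\in\mathbb Z_R$), called *notes*. Each note ranges over all sets of data coordinates. We put $f=0$ if some $C_a$ proves $a$ at $\xi$, and $f=1$ otherwise.

If $\xi$ has address $a$, some set proves it: take at most $2N$ entries from each of the $N^2$ matrices. The empty set proves nothing, because every address occurs.

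**Proposition 2** *(i) If $I$ is splittable, then $uc(f)\le3^{h+1}N^3$.*

*(ii) If $I$ is far, then $uc(f)\ge\kappa^hN^3/16$.*

**Proof** (i) By Facts 4 and 5, some family $\mathcal T$ witnesses that $E^h$ is $3^h$-readable. Partition the tuples $(w_1,\dots,w_N)$ as follows.

- If every $w_t$ lies in some $T_t\in\mathcal T$, use $T_1\times\dots\times T_N$, labelled by the sum of the labels.
- Otherwise let $w_t$ be the first word in no member of $\mathcal T$. Use $T_1\times\dots\times T_{t-1}\times\{w_t\}$, with the later words free and with no label.

The widths are at most $N3^h+N$. Pull this partition back to data strings by fixing all entries of each matrix whose $\beta$-value is read, in every way that gives the required value. The widths are now at most $N^3(3^h+1)$.

On an unlabelled subcube there is no address, so $f=1$ whatever the notes. On a subcube labelled $a$, the only possible address is $a$, so only $C_a$ matters. Refine this subcube by reading $C_a$ and, when $card(C_a)\le2N^3$, the data coordinates in $C_a$. Then $f$ is constant on each piece. All widths are at most

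$$N^3(3^h+1)+1+2N^3\le3^{h+1}N^3.$$

(ii) Since $\kappa^h\le N$, we may assume $uc(f)<R$. Write $f^{-1}(1)$ as a disjoint union of subcubes of width at most $uc(f)$. When all notes are empty, $f=1$. So these subcubes induce a partition $\Pi$ of all data strings.

Compose $E^h$ with the matrix encoding. By Facts 4, 6 and 7, the result has strength $\kappa^hN^2/16$. Let $\xi$ consist of $N$ independent codewords of $0$ under this encoding. We claim that $\Pi(\xi)$ always reads a live coordinate in each of the $N$ groups.

Suppose that it reads none in group $t$. The subcube $T\subseteq f^{-1}(1)$ containing $(\xi,\emptyset,\dots,\emptyset)$ has width less than $R$, so it does not read some note $C_a$. Write $a$ in the live coordinates of group $t$. The address becomes $a$. Now write a set proving this address in $C_a$. The new point is still in $T$, but $f$ vanishes there, a contradiction.

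By Fact 4(i), $uc(f)\ge\mathbb E|\Pi(\xi)|\ge N\cdot\kappa^hN^2/16$. q.e.d.

### 4.4 Main result for the number of states

The function $f$ has $D=2N^4$ coordinates. Put $S=2^D\,card(\Delta)$. Identify the alphabet of coordinate $j$ with $\{0,\dots,s_j-1\}$, where $s_j\le S$. Let $p_1,\dots,p_D$ be the first $D$ primes above $S$. By Bertrand's postulate they are at most $2^DS\le S^2$. Define

$$\pi(x)=\big(\min(x\bmod p_j,\ s_j-1)\big)_{j\le D},\qquad L=\{x\in\omega:f(\pi(x))=1\}.$$

The language $L$ is nonempty and has period $Q=p_1\cdots p_D$.

**Fact 8** $S^{uc(f)}\le st(L)\le S^{2uc(f)+1}$.

**Proof** The preimage under $\pi$ of a subcube reading a set $J$ is a union of residue classes modulo $\prod_{j\in J}p_j$. So $L$ is a disjoint union of residue classes with at most $2^D\le S$ distinct moduli, each at most $S^{2uc(f)}$. Fact 3(ii) gives the upper bound.

For the lower bound, take the classes given by Fact 3(i), with moduli at most $st(L)$. Their union is exactly $L$, since both sets are periodic. Write the least common multiple of $Q$ and these moduli as $\Lambda\prod_jp_j^{e_j}$, with $\Lambda$ coprime to $Q$. For an argument $z$ of $f$, choose $x(z)$ with

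$$x(z)\equiv0\pmod\Lambda,\qquad x(z)\equiv z_j\pmod{p_j^{e_j}}\quad(j\le D).$$

Then $\pi(x(z))=z$.

Consider one of our classes, of modulus $d$. The condition that $x(z)$ belongs to it splits into a condition independent of $z$ and, for each $p_j$ dividing $d$, a congruence on $z_j$ modulo a positive power of $p_j$. Each such congruence has at most one solution below $s_j$. So the class pulls back to the empty set or to a subcube of some width $w$ with $S^w\le d\le st(L)$. These subcubes are disjoint and their union is $f^{-1}(1)$. q.e.d.

**Proof of Theorem 1** Given $I$, output the cyclic automaton for $L$ with $Q$ states and the number $n=S^{3k}$, where $k=3^{h+1}N^3$. By Proposition 2 and Fact 8,

$$I\text{ splittable}\ \Rightarrow\ st(L)\le n,\qquad I\text{ far}\ \Rightarrow\ st(L)\ge n^{G},\quad\text{where }G=\frac{(\kappa/3)^h}{144}.$$

The domain of $f$ has at most $Q$ points. So the table of $f$, and then the output, can be computed by exhaustive search in time polynomial in $Q$, $n$ and $\|I\|$. Moreover,

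$$\log Q+\log n=O\big(N^4(N^4+\log\|I\|)\big).\tag{3}$$

(i) Choose a constant $h$ with $G>c$. By (3), the reduction runs in polynomial time.

(ii) Choose the least $h\ge1$ with $N\ge\log\|I\|$. By (3), the time is quasi-polynomial and $\log n=O(N^8)$. Put $\theta_0=\frac19\log_b(\kappa/3)$. Then $G=N^{9\theta_0}/144$, which exceeds $(\log n)^{\theta_0}$ once $\|I\|$ is large enough. We can make $\|I\|$ that large by repeating the list of triples. q.e.d.

## 5 Identification on informant

From now on, $\ell=|m(i)|$ is the length of the least index of the target $U_i$. All learners are p-time and guess indexes of $\mathcal U$. Fix a rational $\theta$ with $0<\theta<\theta_0$.

### 5.1 Main results for $EX^{v\text{-}eff}_{inf}$

**Theorem 2** *(i) $\mathcal U\in EX^{v\text{-}eff}_{inf}$ if and only if $\mathcal P=\mathcal{NP}$.*

*(ii) If some learner identifies $\mathcal U$ on informant in $2^{O(\log^{1+\theta}\ell)}$ guesses, then $\mathcal{NP}\subseteq\mathcal{QP}$.*

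**Proof** If $\mathcal P=\mathcal{NP}$, Proposition 1 and the results recalled in Section 2.1 give a very efficient learner.

Conversely, let $g$ converge in $t(\ell)$ guesses. We may take $t$ nondecreasing and easy to compute. Given an input $(L,n)$ of Theorem 1, run $g$ on the first $t^*=t((n+1)^2)$ bits of the informant for $L$. Convert its guess to a UFA, and accept if this UFA is equivalent to the given cyclic automaton. The time used is polynomial in $t^*$ and the input size.

If $st(L)\le n$, the procedure accepts, by Remark 1. In every case the UFA has at most $(nt^*)^e$ states, where $e$ depends only on the running time of $g$. So the procedure rejects if $st(L)>(nt^*)^e$.

If $t$ is a polynomial, then $(nt^*)^e\le n^c$ for a constant $c$, and Theorem 1(i) gives $\mathcal P=\mathcal{NP}$.

If $t(\ell)=2^{O(\log^{1+\theta}\ell)}$, then $(nt^*)^e\le n^{(\log n)^{\theta_0}}$ for all but finitely many $n$. For the remaining $n$, try all automata with at most $n$ states. Theorem 1(ii) now gives $\mathcal{NP}\subseteq\mathcal{QP}$. q.e.d.

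**Corollary 1** *If $\mathcal U$ is very efficiently identifiable on informant, so is every uniform class satisfying $(*')$.*

**Proof** Combine Theorem 2(i) with Section 2.1. q.e.d.

### 5.2 A quasi-polynomial learner

The lower bound cannot be raised beyond quasi-polynomial. The splitting argument below is the usual conversion of a subcube partition into a decision tree, applied to residues. A quasi-polynomial construction of this kind complements a given unary UFA in [Czerwiński et al. 23]. Here we must find the splitting without being given an automaton.

**Theorem 3** *Some learner identifies $\mathcal U$ on informant in $2^{O(\log^2\ell)}$ guesses.*

**Proof** Let $L$ be the target. For $n\ge2$, put $B=B(n)=n^{\lfloor\log n\rfloor+1}$. Call a residue class *constant* if membership in $L$ is constant on its elements $\ge3n$. Call a class of modulus $q\le B$ *resolved* if it is constant or if, for some $d\ge2$ with $qd\le B$, all its subclasses of modulus $qd$ are resolved.

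We first show that $\omega$ is resolved when $st(L)\le n$. Let $\mathcal A$ be the family of classes in Fact 3(i). A nonconstant class $C$ of modulus $q$ meets some $A\in\mathcal A$ without being contained in it. So the modulus $d$ of $A$ does not divide $q$. Split $C$ into classes of modulus $q'=\mathrm{lcm}(q,d)\le nq$. Start with $\omega$ and repeat.

Let $A'\in\mathcal A$, of modulus $d'$, meet $C$. Then $\gcd(d,d')$ does not divide $q$. This is clear for $A'=A$. For $A'\ne A$, divisibility would make the residues of both $A$ and $A'$ congruent to that of $C$ modulo $\gcd(d,d')$, so $A$ and $A'$ would intersect. It follows that

$$\gcd(d',q')\ge2\gcd(d',q).$$

A nonconstant class at depth $r$ meets some $A'\in\mathcal A$, and so do all its ancestors. Hence $2^r\le d'\le n$. The splitting therefore ends with all moduli at most $B$, as required.

Now define a UFA $A_n$ from the informant. Declare a class constant if membership agrees on its first $n+1$ elements $\ge3n$. Using these declarations, find the resolved classes by dynamic programming, in decreasing order of modulus.

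If $\omega$ is found to be resolved, we obtain a partition of $\omega$ into classes declared constant. Let $A_n$ be the UFA of Fact 3(ii) that copies $L$ below $3n$ and follows the observed values on these classes from $3n$ on. If $\omega$ is not found to be resolved, or if this language is empty, let $A_n$ be the one-state automaton for $\omega$.

The automaton $A_n$ depends only on $L$ and $n$, and has at most $3n+B^2$ states. If $n\ge st(L)$, the declarations are correct by Fact 2(ii), so $A_n$ accepts $L$. Choose a constant $c$ such that $B^c$ bounds the construction time, the length of informant used, and $4n+B^2$.

On $t$ examples, the learner constructs $A_n$ for all $n\geq2$ with $B(n)^c\le t$. It outputs the code of the first one consistent with the data, or $0$ if there is none. This takes time polynomial in $t$.

Let $n=\max(2,st(L))$. Once $t\ge B(n)^c$, the correct automaton $A_n$ is available, and every incorrect earlier automaton is refuted, by Fact 2(i). From then on the guess is the first correct automaton in the list. Finally, $B(n)^c=2^{O(\log^2\ell)}$ by Remark 1. q.e.d.

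## 6 Probabilistic and measure identification

**Definition 7** For $L\in\mathcal U$, let $\delta_L$ be the distribution of the following experiment. Choose $k\in\omega$ with probability $2^{-k-1}$, and then $y$ uniformly subject to $2^k\le y+1<2^{k+1}$. Return $y$ if $y\in L$, and $\min L$ otherwise. Put $\mathcal D_0=\{\delta_L:L\in\mathcal U\}$.

The support of $\delta_L$ is $L$, and $\delta_L(y)\ge1/(2(y+1)^2)$ for $y\in L$. So $\mathcal D_0$ is polynomially bounded.

**Theorem 4** *(i) $\mathcal U\in EX^{v\text{-}eff}_{prob}$ if and only if $\mathcal{NP}=\mathcal{RP}$.*

*(ii) If $\mathcal U\in EX^{v\text{-}eff}_{meas}(\mathcal D_0)$, then $\mathcal{NP}=\mathcal{RP}$.*

*(iii) If, in either environment, some learner converges on every target in $2^{O(\log^{1+\theta}\ell)}$ guesses with probability at least $3/4$, then $\mathcal{NP}\subseteq\mathcal{RQP}$.*

**Proof** The "if" part of (i) follows from Proposition 1 and Section 2.1. For the other claims, fix $\varepsilon=1/4$ and repeat the reduction of Theorem 2.

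For a learner with a coin, supply $t^*$ fair bits together with the informant.

For a measure learner, reject at once if $\min L\ge n$, since then $st(L)>n$. Otherwise draw $t^*$ samples from $\delta_L$ by fair coin tosses, and reject if some chosen $k$ reaches $\lceil\log t^*\rceil+2$. This happens with probability at most $1/4$. When it does not happen, the sample has total length $O(t^*\log(nt^*))$.

In both cases the guessed UFA has at most $(nt^*)^e$ states, for a constant $e$, and we accept only after checking that it is equivalent to the given automaton. So we never accept if $st(L)>(nt^*)^e$, and we accept with probability at least $1/2$ if $st(L)\le n$. Parts (i) and (ii) follow from Theorem 1(i), and part (iii) from Theorem 1(ii). q.e.d.

**Remark 2** Like the lower bound in [Fontani 01], ours depend on the form of the guesses. A learner allowed to guess a linear recurrence modulo $2$ converges after $2\,st(L)$ bits of the informant, by the algorithm of [Massey 69]. Theorem 1 shows that the cost lies in producing an unambiguous automaton for a language that is already known.

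**Remark 3** If $\mathcal{NP}\not\subseteq\mathcal{QP}$, the infimum of the exponents $a$ for which $\mathcal U$ is identifiable on informant in $2^{O(\log^a\ell)}$ guesses lies in $[1+\theta,2]$. We do not determine its value.

## References

[Aaronson, Ben-David and Kothari 16] Aaronson, S., Ben-David, S., Kothari, R.: "Separations in Query Complexity Using Cheat Sheets"; Proc. STOC (2016).

[Ben-David and Kothari 18] Ben-David, S., Kothari, R.: "Randomized Query Complexity of Sabotaged and Composed Functions"; Theory of Computing, 14 (2018).

[Czerwiński et al. 23] Czerwiński, W., Dębski, M., Gogasz, T., Hoi, G., Jain, S., Skrzypczak, M., Stephan, F., Tan, C.: "Languages Given by Finite Automata over the Unary Alphabet"; Proc. FSTTCS, LIPIcs 284 (2023), article 22.

[Dumitru, Yoshinaka and Shinohara 26] Dumitru, R.C., Yoshinaka, R., Shinohara, A.: "Learning Deterministic Finite-State Machines from the Prefixes of a Single String is NP-Complete"; arXiv:2601.12621 (2026).

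[Fontani 00] Fontani, S.: "Efficient Identification of Classes of P-Time Functions"; Journal of Universal Computer Science, 6, 8 (2000), 759-780.

[Fontani 01] Fontani, S.: "Efficient Measure Learning"; Journal of Universal Computer Science, 7, 9 (2001), 794-815.

[Gramlich 03] Gramlich, G.: "Probabilistic and Nondeterministic Unary Automata"; Proc. MFCS (2003).

[Guruswami 04] Guruswami, V.: "Inapproximability Results for Set Splitting and Satisfiability Problems with No Mixed Clauses"; Algorithmica, 38 (2004), 451-469.

[Jiang, McDowell and Ravikumar 91] Jiang, T., McDowell, E., Ravikumar, B.: "The Structure and Complexity of Minimal NFA's over a Unary Alphabet"; Proc. FSTTCS, LNCS 560 (1991).

[Jiang and Ravikumar 93] Jiang, T., Ravikumar, B.: "Minimal NFA Problems Are Hard"; SIAM Journal on Computing, 22 (1993), 1117-1141.

[Kothari 15] Kothari, R.: "Nearly Optimal Separations between Communication (or Query) Complexity and Partitions"; arXiv:1512.01210 (2015).

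[Massey 69] Massey, J.L.: "Shift-Register Synthesis and BCH Decoding"; IEEE Transactions on Information Theory, 15 (1969), 122-127.

[Pitt and Warmuth 93] Pitt, L., Warmuth, M.K.: "The Minimum Consistent DFA Problem Cannot Be Approximated within Any Polynomial"; Journal of the ACM, 40 (1993), 95-142.

[Savický 02] Savický, P.: "On Determinism versus Unambiguous Nondeterminism for Decision Trees"; ECCC Report TR02-009 (2002).

[Stearns and Hunt 85] Stearns, R.E., Hunt III, H.B.: "On the Equivalence and Containment Problems for Unambiguous Regular Expressions, Regular Grammars and Finite Automata"; SIAM Journal on Computing, 14 (1985), 598-611.

[Stockmeyer and Meyer 73] Stockmeyer, L.J., Meyer, A.R.: "Word Problems Requiring Exponential Time"; Proc. STOC (1973), 1-9.
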